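# Causal Inference without the Join: Unrecorded Relations and Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-relational observational data, the confounders of a unit are often attributes of the entities it is linked to. The relations describing those entities may be private, lost, or never recorded, leaving only their keys. Matching on the keys would remove the confounding, but combinations of keys rarely repeat, so there is usually nothing to match. In this paper, we determine when the average treatment effect can be estimated from the keys alone.

Suppose the units are linked to $k$ unrecorded relations with at most $d$ keys each, and a key is shared by $\Delta$ units on average. For many-to-many joins, we prove that the worst-case error tends to zero *if and only if* $\Delta$ outgrows the number of bits that a $k$-query locally decodable code of length $d$ can encode. The threshold is therefore constant for one unrecorded relation, logarithmic in $d$ for two, and larger than every power of $\log d$ for three. For foreign-key joins with distinct key tuples, we give the optimal error of every instance, up to constant factors, as a formula in its key frequencies. We also give polynomial-time estimators, and show under a standard hypothesis that from three relations on, efficient estimation needs polynomially more data.

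## 1 Introduction

An observational study compares treated and untreated units that were not assigned to these groups at random. A university may ask whether a scholarship raises grade point averages. A hospital may ask whether a discharge protocol reduces readmissions. A review site may ask whether coupons raise ratings. Each comparison has a causal meaning only after adjusting for the *confounders* that influence both treatment and outcome [26].

In a database, many confounders are stored away from the units. Scholarship holders may choose lenient professors and easy courses, and coupons may go to the customers who best suit a restaurant. To adjust for such attributes, the analyst joins the units with the relations that hold them.

Often this join cannot be computed. The other relations may belong to another organization, or the relevant columns may never have been measured. No registrar stores how well a professor's style fits a course. The registrar does store *which* professors and courses each student had.

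### 1.1 Adjusting for Unrecorded Relations Using Their Keys

Roy and Salimi [27] proposed a framework for causal analysis on joins. They showed that once the foreign keys are among the covariates, the attributes of the referenced relations can be dropped without changing the adjusted estimand. They noted that this allows causal inference when those relations are unrecorded [27, Section 4.3.2].

Two obstacles separate this observation from a method. First, the foreign keys of a relation such as `Review(customer, restaurant)` typically form its primary key. Every matched group then contains a single unit, and exact matching returns nothing. Second, in a many-to-many join the rows must be aggregated to obtain valid units, a case left open in [27, Sections 3.4 and 6.3]. A unit then carries a whole bag of key tuples, which is even less likely to repeat. We therefore ask:

- *Given only the keys, the treatments and the outcomes, when can any method remove the confounding caused by unrecorded relations?*

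### 1.2 Our Contributions

**Many-to-many joins.** Our main result, Theorem 5.1, identifies this question with a central problem of coding theory. The amount of key sharing that is necessary and sufficient in the worst case is the message length of the best $k$-query locally decodable code. A code lets the unrecorded relations store a private confounder for every unit. Conversely, links on which estimation fails can be turned into a code. We also give a sufficient condition that depends on the number of rows per unit instead of the sizes of the relations (Theorem 5.6).

**Foreign-key joins.** When each unit has one key tuple and these tuples are distinct, we determine the minimax error of *every instance* up to constant factors (Theorem 4.1). Estimation is possible exactly when $d/n\to0$, where $n$ is the number of units, although no two units match.

**No outcome model.** Above these thresholds, consistency needs no functional form. It holds for every continuous aggregate of the hidden attributes. For foreign-key joins it holds for every measurable outcome regression (Theorem 3.6).

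**Computation.** For $k\le2$, our error bounds are attained in polynomial time. For foreign-key joins with $k\ge3$, polynomial time suffices once $n\gg d^{k/2}\sqrt{\log d}$. The exponent $k/2$ is optimal under the noisy XOR hypothesis (Section 6).

### 1.3 Our Vision for Key-Based Adjustment

The weights we construct use neither outcomes nor covariates. They can be computed before any data integration, and they balance every conjunctive predicate that a later join on these keys could make available. Our lower bounds mark the opposite situation, in which no processing of the keys can replace the missing relations.

**Roadmap.** Section 2 collects background, and Section 3 sets up the framework. Sections 4 and 5 treat foreign-key and many-to-many joins. Section 6 treats computation, and Section 7 lists open directions. Proofs and additional related work are in the appendix.

## 2 Background

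We write $\operatorname{avg}$ for the average over $u\in[n]$, and $\varepsilon$ for a vector of independent uniform signs.

### 2.1 Potential Outcomes and Balancing Weights

Unit $u$ has a treatment $T_u\in\{0,1\}$ and potential outcomes $Y_u(0),Y_u(1)$. Only $Y_u=Y_u(T_u)$ is observed. With $\mu^t_u=\mathbb E\,Y_u(t)$, the *average treatment effect* is $\tau=\operatorname{avg}(\mu^1_u-\mu^0_u)$. *Balancing* methods reweight each treatment group to resemble the whole population on a chosen class of functions [14, 17].

### 2.2 Locally Decodable Codes

A code is a map $C:\{\pm1\}^m\to\{\pm1\}^\ell$, with $m$ *message bits* and *length* $\ell$. A $k$-query decoder for bit $i$ samples a set of at most $k$ positions, reads them, and outputs a possibly random sign.

**Definition 2.1** ([18, 9]). Let $C$ have a $k$-query decoder for each bit.

- $C$ is a $(k,\delta,\gamma)$-*locally decodable code* (LDC) if, for all $b$ and $i$, decoder $i$ outputs $b_i$ with probability at least $\frac12+\gamma$ on every word within Hamming distance $\delta\ell$ of $C(b)$.
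- $C$ is $(k,\kappa,\gamma)$-*smooth* if this success probability holds on $C(b)$ itself, and each decoder reads each position with probability at most $\kappa/\ell$.
- $C$ is $(k,\kappa,\gamma)$-*average-case smooth* if, in the previous item, success is required only on average over uniform $b$ and $i$.

**Theorem 2.2** (Katz and Trevisan [18]). *A $(k,\delta,\gamma)$-LDC is $(k,k/\delta,\gamma)$-smooth.*

**Theorem 2.3** (Briët, Dvir and Gopi [9, Lemma 1.11]). *A $(k,\kappa,\gamma)$-average-case smooth code with $m$ message bits yields a $(k,\Omega(\gamma/\kappa),\Omega(\gamma))$-LDC of the same length with $\Omega(\gamma^2m/\log(1/\gamma))$ message bits.*

Let $L_{k,\gamma}(d)$ be the largest number of message bits of a $(k,\gamma,\gamma)$-LDC of length at most $d$, or $0$ if there is none.

### 2.3 Inequalities for Random Signs

We use the following known facts.

**(F1) Contraction** [21]. For a seminorm $N$ and $|c_u|\le1$, we have $\mathbb E N((c_u\varepsilon_u)_u)\le\mathbb E N(\varepsilon)$. For $F\subseteq[-1,1]^n$ and an $L$-Lipschitz $\psi$ on $[-1,1]$ with $\psi(0)=0$,
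$$\mathbb E\sup_{f\in F}\Big|\sum\varepsilon_u\psi(f_u)\Big|\le2L\,\mathbb E\sup_{f\in F}\Big|\sum\varepsilon_uf_u\Big|.$$

**(F2) Gaussian comparison** [31]. If finite centered Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(X'_a-X'_b)^2$ for all $a,b$, then $\mathbb E\max X\le\mathbb E\max X'$. For a standard Gaussian vector $g$, also $\mathbb E\max_{f\in F}\langle\varepsilon,f\rangle\le\sqrt{\pi/2}\;\mathbb E\max_{f\in F}\langle g,f\rangle$.

**(F3) Low-degree polynomials** [24]. A polynomial $Z$ of degree $q$ in independent uniform signs satisfies $\mathbb EZ^4\le9^q(\mathbb EZ^2)^2$. By Hölder's inequality, $\mathbb E|Z|\ge3^{-q}(\mathbb EZ^2)^{1/2}$. For $q=1$, four-wise independence suffices.

**(F4) Matrix inequalities** [30]. For symmetric $Q\times Q$ matrices $H$ and $A_u$,
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum(\varepsilon_uA_u-\tfrac12A_u^2)\Big)\le\operatorname{tr}\exp H,\qquad \mathbb E\Big\|\sum\varepsilon_uA_u\Big\|_{op}\le\sqrt{2\ln(2Q)}\,\Big\|\sum A_u^2\Big\|_{op}^{1/2}.$$
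The first is the subadditivity of matrix cumulant generating functions, combined with $\log\cosh A\preceq A^2/2$.

**(F5) Elton's theorem**, in the form of [23]. Let $x_1,\dots,x_n$ lie in the unit ball of a normed space, with $\mathbb E\|\sum\varepsilon_ux_u\|\ge\rho n$. Then some $S\subseteq[n]$ with $|S|\ge c\rho^2n$ satisfies $\|\sum_Sa_ux_u\|\ge c\rho\sum_S|a_u|$ for all $a$. Here $c>0$ is absolute.

## 3 A Formal Framework for Causal Analysis with Unrecorded Relations

### 3.1 Units, Links and Rules

There are $n$ units and a constant number $k$ of unrecorded relations $R_1,\dots,R_k$. The analyst has a *link relation* $E(\mathit{unit},K_1,\dots,K_k)$, where $K_j$ is a foreign key to $R_j$. Let $V_j$ be the set of keys occurring in column $K_j$. We regard these sets as disjoint, and put $d_j=|V_j|$ and $d=\max_jd_j$.

Each unit owns a nonempty bag of rows $\mathbf v=(v_1,\dots,v_k)$. The largest size of such a bag is the *fan-out*. A *foreign-key join* has fan-out $1$. Let $p_u(\mathbf v)$ be the fraction of the rows of $u$ that equal $\mathbf v$. For a single key $v$, let $p_u(v)$ be the fraction that contain $v$. For a function $g$ of rows, write
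$$\bar g_u=\sum_{\mathbf v}p_u(\mathbf v)g(\mathbf v).$$
This is the result of joining, grouping by unit, and taking `AVG(g)`.

**Example 3.1.** Three studies fit this form.

1. The units are reviews, each linked to one customer and one restaurant.
2. The units are students, each linked to a bag of (professor, course) pairs. The outcome is the grade point average.
3. The units are professors, each linked to a bag of (student, course) pairs. The treatment is training, and the outcome is the mean grade. Here treatment and outcome originate in different relations.

A *rule* is a product $\varphi(\mathbf v)=\prod_j\varphi_j(v_j)$ with $\varphi_j:V_j\to[-1,1]$. Every conjunctive selection on the join is a rule, whatever the unrecorded relations contain. Let $\mathcal K\subseteq[-1,1]^n$ be the convex hull of the vectors $\bar\varphi$. It is symmetric and contains the all-ones vector $\mathbf 1$. By multilinearity, it is generated by the *sign rules*, whose factors take values $\pm1$. Define
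$$\|a\|=\frac1n\max_{f\in\mathcal K}\langle a,f\rangle,\qquad\rho(E)=\mathbb E\|\varepsilon\|.$$

**Definition 3.2 (Sharing ratio).** With $\omega(v)=\max_up_u(v)$, let
$$\Delta(E)=\min_j\frac{n}{\sum_{v\in V_j}\omega(v)}.$$

Always $1\le\Delta(E)\le n$. If every unit has exactly $r$ rows and repeats no key, then $\Delta(E)=nr/d$. This is the average number of units per key in the largest column.

### 3.2 Assumptions and Goal

The database, including its unrecorded part, is held fixed. So the links may depend on the hidden attributes in any way. Fix a constant $\eta\in(0,\frac13]$, and let $B\ge1$.

- **(A1) Ignorability given the database.** The triples $(T_u,Y_u(0),Y_u(1))$ are independent across units. Each $T_u$ is independent of $(Y_u(0),Y_u(1))$, and $|Y_u(t)|\le1$.
- **(A2) Overlap.** The propensities $e_u=\Pr[T_u=1]$ lie in $[\eta,1-\eta]$. They are otherwise arbitrary and unknown.
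- **(A3) Confounding through the join.** $\mu^0,\mu^1\in B\mathcal K$.

Assumption (A3) says that an expected outcome is the average, over the unit's rows, of a combination of rules with total absolute weight at most $B$. This includes decision trees, tree ensembles and factor models on the join. It places no limit on the number of hidden columns or on their domains. Section 3.4 removes the functional form.

Let $\operatorname{Err}(E,B)=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|$. The estimator sees $E$ and the pairs $(T_u,Y_u)$, and the supremum is over all distributions satisfying (A1)–(A3).

- *The goal is to determine for which link relations $\operatorname{Err}(E,B)$ is small.*

### 3.3 A Criterion for Every Link Relation

Let $E_S$ be the restriction of $E$ to a nonempty set $S$ of units.

**Theorem 3.3.** *Every link relation satisfies $\operatorname{Err}(E,B)\le8B\rho(E)/\eta$. Moreover, for an absolute constant $c>0$,*
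$$c\,\rho(E)^3\le\max_S\frac{|S|}{n}\operatorname{Err}(E_S,1)\le\frac8\eta\,\rho(E).$$

Thus $\rho(E)\to0$ exactly when the effect can be estimated on every subpopulation containing a constant fraction of the units. In particular, a bounded number of strata defined by *recorded* covariates can be handled one stratum at a time.

The theorem rests on two lemmas. For a seminorm $N$ on $\mathbb R^n$, let $w^t$ minimize $N(w-\mathbf 1)$ over the vectors $w\in[0,1/\eta]^n$ supported on $\{u:T_u=t\}$. The *balancing estimator* is
$$\hat\tau_N=\operatorname{avg}\,(w^1_u-w^0_u)Y_u .$$
Its analysis is the standard comparison with inverse propensity weights [14, 17].

**Lemma 3.4.** *Assume (A1) and (A2). Let $f^0,f^1$ satisfy $|\langle a,f^t\rangle|\le BnN(a)$ for all $a$. Then*
$$\mathbb E|\hat\tau_N-\tau|\le\frac2\eta\Big(B\,\mathbb EN(\varepsilon)+n^{-1/2}\Big)+\frac1\eta\sum_t\operatorname{avg}|\mu^t_u-f^t_u|.$$

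The second lemma gives lower bounds against all estimators. Its hypothesis says that the unrecorded relations can move each mean $\mu^1_u$ by $\pm\delta_u$, independently of the others.

**Lemma 3.5.** *Let $\delta\in[0,1]^n$ satisfy $\sum_u\delta_u|a_u|\le Bn\|a\|$ for all $a$.*

1. *$\operatorname{Err}(E,B)\ge\frac14\operatorname{avg}\delta_u$.*
2. *If every unit is replaced by $A$ copies, the minimax error is at least $4^{-A}\operatorname{avg}\delta_u$.*
3. *If the propensity vector must also lie in $B\mathcal K$, the minimax error on $E$ is at least $\frac14\operatorname{avg}\delta_u^2$.*

These lower bounds measure the cost of the missing relations. By Carathéodory's theorem, $\mu^0$ and $\mu^1$ involve at most $2n+2$ rules. An analyst who could read those rules from the join would balance them directly, and Lemma 3.4 would give error $O(B\sqrt{\log(2n)/n})$.

### 3.4 Removing the Outcome Model

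Suppose the hidden tuples of $R_j$ lie in a space $\mathcal X_j$, and let $\mathcal X=\prod_j\mathcal X_j$. Let $\nu_u$ be the distribution on $\mathcal X$ of the hidden tuples joined to a uniformly chosen row of $u$.

**Theorem 3.6.** *Consider a sequence of databases satisfying (A1) and (A2).*

1. *Suppose the $\mathcal X_j$ are compact metric spaces, and $\mu^t_u=M_t(\nu_u)$ for fixed weakly continuous functions $M_0,M_1$. If $\rho(E)\to0$, then a balancing estimator that does not depend on $\mathcal X$, $M_0$ or $M_1$ has error tending to zero.*
2. *Suppose the databases are random foreign-key joins, and $\mu^t_u$ is a fixed measurable function $M_t$ of the hidden tuples joined to $u$. Suppose these tuples, for a uniformly chosen unit, have a law that does not depend on $n$. If $\mathbb E\rho(E)\to0$, then the error of $\hat\tau_{\|\cdot\|}$ tends to zero.*

By part 1, the analyst need not know which continuous aggregates of the hidden attributes matter.

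## 4 Foreign-Key Joins

In this section unit $u$ has a single row $\mathbf v(u)$. Let $\deg(v)$ be the number of units with key $v$. Let $\deg(u)=\min_j\deg(v_j(u))$ be the frequency of the rarest key of $u$.

**Theorem 4.1.** *Suppose the rows $\mathbf v(u)$ are distinct, and put*
$$\Psi=\operatorname{avg}\,\min\Big\{1,\ \frac{B}{\sqrt{\deg(u)}}\Big\}.$$
*Then*
$$\frac{3^{1-k}}{4k}\,\Psi\le\operatorname{Err}(E,B)\le\frac{5k^{3/2}}{\eta}\,\Psi .$$
*The upper bound does not need distinctness.*

The quantity $\Psi$ takes one `GROUP BY` per key column to compute. Nothing else about the links, such as connectivity or expansion, affects the error by more than a constant factor. The theorem follows from Lemmas 3.4 and 3.5 and the next lemma, whose second part is Littlewood's mixed-norm inequality [22].

**Lemma 4.2.** *For a foreign-key join:*

1. *$n\rho(E)\le\sqrt k\sum_j\sum_{v\in V_j}\sqrt{\deg(v)}$.*
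2. *If the rows are distinct, then for every $j$ and $a$,*
$$n\|a\|\ge3^{1-k}\sum_{v\in V_j}\Big(\sum_{u:\,v_j(u)=v}a_u^2\Big)^{1/2}.$$

**Corollary 4.3.** *Fix $B$. Along any sequence of foreign-key joins with distinct rows, $\operatorname{Err}(E,B)\to0$ if and only if $d/n\to0$. This remains true if the propensity vector must lie in $B\mathcal K$.*

For instance, for $n$ reviews among $d$ customers and $d$ restaurants, any unbounded growth of $n/d$ suffices, however the reviews are placed.

## 5 Many-to-Many Joins

For foreign-key joins, $\Delta(E)=n/d$, so it is enough that the sharing ratio grows. This fails once units aggregate several rows.

Consider $m$ students, with professors and courses both indexed by $\mathbb F_2^m$. For every $x$, student $i$ takes course $x+\mathbf e_i$ with professor $x$. Every student meets every professor and every course exactly once, so $\Delta(E)=m$. Now pick any $b\in\{\pm1\}^m$, and give professor $x$ and course $x$ the hidden attribute $\prod_ib_i^{x_i}$. On every row of student $i$, the product of the two attributes is $b_i$. So the unrecorded relations can store an arbitrary confounder for each student, and Lemma 3.5 gives $\operatorname{Err}(E,1)\ge\frac14$ for every $m$.

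The hidden column in this example is the Hadamard code of $b$, and the rows of student $i$ are its decoder. We show that codes are the only obstruction.

### 5.1 The Threshold Is the Capacity of Locally Decodable Codes

Let $W_k(d,\Delta)$ be the supremum of $\operatorname{Err}(E,1)$ over link relations with $k$ key columns, at most $d$ keys per column, and $\Delta(E)\ge\Delta$.

**Theorem 5.1.** *Fix $k\ge1$. Along any sequence of pairs $(d,\Delta)$ with $d\ge4k$ and $\Delta\ge1$,*
$$W_k(d,\Delta)\to0\quad\Longleftrightarrow\quad\frac{\Delta}{1+L_{k,\gamma}(d)}\to\infty\ \text{ for every }\gamma\in(0,\tfrac12].$$
*In that case $\rho(E)\to0$ uniformly over these link relations.*

By the last sentence, consistency extends to every fixed $B$ and to all continuous aggregates. The proof uses the following three lemmas.

**Lemma 5.2 (From codes to links).** *A $(k,\kappa,\gamma)$-smooth code with $m$ message bits and length $\ell$ yields a link relation with $m$ units and at most $4\ell$ keys per column such that*
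$$\Delta(E)\ge\frac{m}{4(\kappa+1)}\qquad\text{and}\qquad m\|a\|\ge\gamma2^{-k}\sum_i|a_i|\ \text{ for all }a.$$

**Lemma 5.3 (From links to codes).** *Suppose $E$ has at most $d$ keys per column, $\rho(E)\ge\alpha>0$, and $\Delta(E)\ge m$ for an integer $m\ge1$. Then there is a $(k,2k,\alpha^2/(16k))$-average-case smooth code with $m$ message bits and length at most $2kd$.*

**Lemma 5.4 (Shortening).** *For all $k,\kappa,\gamma$ there is $\gamma'>0$ with the following property. If $d\ge4k$ and some $(k,\kappa,\gamma)$-average-case smooth code has $m$ message bits and length at most $2kd$, then $L_{k,\gamma'}(d/4)\ge\lfloor\gamma'm\rfloor$.*

Lemmas 5.2 and 5.3 build on the correspondence of Briët, Dvir and Gopi [9] between codes and failures of uniform convergence for smooth functions. A single unit need not be smooth in their sense, since it may have only one row. Lemma 5.3 therefore assembles each decoder from a random group of units.

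Known bounds on codes now become statements about causal inference.

**Corollary 5.5.** *As $d\to\infty$:*

1. *$W_1(d,\Delta)\to0$ if and only if $\Delta\to\infty$.*
2. *$W_2(d,\Delta)\to0$ if and only if $\Delta/\log d\to\infty$.*
3. *For $k\ge3$ and some $c>0$, $W_k(d,\Delta)$ stays bounded away from zero when $\Delta\le\exp\big(c(\log\log d)^2/\log\log\log d\big)$. On the other hand, $W_3(d,d^{1/3+\beta})\to0$ for every $\beta>0$.*
4. *There exist $k$ and $\beta>0$ with $W_k(d,d^\beta)\not\to0$ if and only if there is an infinite family of LDCs with constant $k,\delta,\gamma$ and length polynomial in the number of message bits.*

### 5.2 A Bound in Terms of the Fan-Out

A student takes far fewer courses than a university offers. The next bound takes this into account.

**Theorem 5.6.** *Suppose the fan-out of $E$ is at most $r$, or $d\le r$. Then*
$$\rho(E)\le\sqrt{\frac{2k\,3^k\;r^{\,1-1/\lceil k/2\rceil}\,\ln(2er)}{\Delta(E)}} .$$
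*For $k=2$, $r\ge2^{16}$ and integers $1\le\Delta\le r^{1/4}$, the supremum of $\operatorname{Err}(E,1)$ over link relations with fan-out at most $r$ and $\Delta(E)\ge\Delta$ is*
$$\Theta\Big(\min\Big\{1,\sqrt{\tfrac{\log r}{\Delta}}\Big\}\Big).$$

So with two unrecorded relations of any size, the threshold for the sharing ratio is the logarithm of the fan-out.

**Further Questions.** For $k\ge3$, we do not know whether Theorem 5.1 holds with $d$ replaced by a polynomial in the fan-out.

## 6 Computing the Weights

Evaluating $\|\cdot\|$ is NP-hard already for $k=2$ [5]. However, Lemma 3.4 accepts any larger seminorm, so we may use semidefinite relaxations.

**Theorem 6.1.**

1. *For $k\le2$, the upper bounds on the error given by Theorems 3.3, 4.1 and 5.6 are attained in polynomial time, up to constant factors.*
2. *For every $k$ and every foreign-key join, a polynomial-time estimator has error $O(B\theta^{1/4})$, where*
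$$\theta=\frac{d+\sqrt{D\ln(2D)}}{n},\qquad D=d_1\cdots d_k .$$

The lower bound is conditional on the following standard assumption, in the tradition of [12, 3].

**Noisy XOR hypothesis.** Fix $k\ge3$ and $\beta>0$. Draw $\lfloor d^{k/2-\beta}\rfloor$ independent uniform $k$-tuples of distinct elements of $[d]$, each with a label $\pm1$. In the *null* case, the labels are independent uniform signs. In the *planted* case, they are the products $x_{v_1}\cdots x_{v_k}$ for a uniform secret $x\in\{\pm1\}^d$, each flipped independently with probability $\frac14$. No randomized polynomial-time algorithm identifies each case with probability at least $\frac23$ for all large $d$.

**Theorem 6.2.** *Let $k\ge3$ and $0<\beta<k/2-1$. Consider foreign-key joins with $n=\lfloor d^{k/2-\beta}\rfloor$ distinct rows and at most $d$ keys per column. On these, $\operatorname{Err}(E,1)\to0$ uniformly. Under the noisy XOR hypothesis, no polynomial-time estimator has worst-case error at most $1/50$ on all of them for all large $d$.*

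For columns of equal size there are thus three scales. Estimation becomes possible at $n\approx d$, and efficient at $n\approx d^{k/2}$. Exact matching on uniformly drawn key tuples needs $n\approx d^k$ before a constant fraction of the units have a match.

## 7 More Research Directions

### 7.1 Sharper Thresholds and Faster Rates

The growth of $L_{k,\gamma}$ is unknown for $k\ge3$. Theorem 5.1 therefore identifies the threshold without giving its numerical value, and it shows that finding this value is the same problem as in coding theory. The rates of Theorem 4.1 are generally slower than $n^{-1/2}$. Since they are optimal, faster rates require assumptions stronger than (A1)–(A3).

### 7.2 Interference and Other Sources of Confounding

Our assumptions exclude interference between units. They also exclude hidden confounders that belong to a unit itself rather than to its linked entities. A natural next case is a treatment on one side of a many-to-many join with an outcome aggregated on the other, such as the effect of professors' training on students' grade point averages.

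### 7.3 Conclusions

Keys can stand in for unrecorded relations far beyond the reach of exact matching. For foreign-key joins, it suffices that keys repeat often on average. For many-to-many joins, the repetition must outgrow the capacity of locally decodable codes, and in the worst case no less will do.

## Appendix

## A Proofs from Section 3

### A.1 Proof of Lemma 3.4

Fix $t$ and write $w=w^t$. Then
$$\operatorname{avg}(w_uY_u-\mu_u^t)=\operatorname{avg}w_u(Y_u(t)-\mu^t_u)+\tfrac1n\langle w-\mathbf1,f^t\rangle+\tfrac1n\langle w-\mathbf1,\mu^t-f^t\rangle .$$
Given the treatments, the first term is an average of independent centered variables of variance at most $\eta^{-2}$. Its expected absolute value is at most $1/(\eta\sqrt n)$. The third term is at most $\eta^{-1}\operatorname{avg}|\mu^t_u-f^t_u|$ in absolute value.

The second term is at most $BN(w-\mathbf1)$ in absolute value. The weights $w^*_u=\mathbb 1[T_u=t]/\Pr[T_u=t]$ are feasible, so $N(w-\mathbf1)\le N(\xi)$ for $\xi=w^*-\mathbf1$. The coordinates of $\xi$ are independent and centered. For an independent copy $\xi'$, the coordinates of $\xi-\xi'$ are independent, symmetric and bounded by $1/\eta$. Jensen's inequality and (F1) give
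$$\mathbb EN(\xi)\le\mathbb EN(\xi-\xi')\le\mathbb EN(\varepsilon)/\eta .$$
Summing over $t$ proves the lemma. ∎

### A.2 Proof of Lemma 3.5

The hypothesis compares support functions, so $B\mathcal K$ contains the box $\prod_u[-\delta_u,\delta_u]$. Choose $\theta_u\in[0,\frac13]$, and define $g_u(-1)=1$ and $g_u(1)=-\frac{1-\theta_u}{1+\theta_u}$. Then
$$\sum_{z=\pm1}g_u(z)(1+\theta_uz)=0,\qquad\frac12\sum_{z=\pm1}g_u(z)=\frac{\theta_u}{1+\theta_u}.\tag{1}$$

We define two priors, indexed by $s=\pm1$. Independently for each $u$, draw signs $(\sigma_u,z_{u1},\dots,z_{uA})$ with probability
$$2^{-A-1}\Big(1+s\,\sigma_u\prod_lg_u(z_{ul})\Big).$$
Given these signs, copy $l$ of $u$ has propensity $(1+\theta_uz_{ul})/2\in[\frac13,\frac23]$. It has $Y(0)=0$, and its $Y(1)$ is an independent sign with mean $\delta_u\sigma_u$. Every such distribution satisfies (A1)–(A3).

The probability of any observation on the copies of $u$ is affine in $s$. We claim that the coefficient of $s$ vanishes. If some copy $l$ is treated, summing over $z_{ul}$ gives zero by (1). If no copy is treated, the likelihood does not involve $\sigma_u$, and summing over $\sigma_u$ gives zero. Hence the data have the same law under both priors.

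By (1), the prior means of $\tau$ are $\pm M$, where $M=\operatorname{avg}\delta_u\big(\theta_u/(1+\theta_u)\big)^A$. An estimator has the same mean under both priors, so its expected error is at least $M$ under one of them.

Taking $\theta_u=\frac13$ proves parts 1 and 2. For part 3, take $A=1$ and $\theta_u=\delta_u/3$. Then $M\ge\frac14\operatorname{avg}\delta_u^2$. The propensity vector is $\frac12\mathbf1+\frac16(\delta_uz_{u1})_u$, which lies in $(\frac12+\frac B6)\mathcal K\subseteq B\mathcal K$. ∎

### A.3 Proof of Theorem 3.3

Write $\rho=\rho(E)$. Since $\mathbf1\in\mathcal K$, (F3) gives $n^{-1/2}\le3\rho$. Lemma 3.4 with $N=\|\cdot\|$ and $f^t=\mu^t$ now gives the first claim.

The set $\mathcal K$ of $E_S$ is the coordinate projection of the set $\mathcal K$ of $E$. So (F1) gives $|S|\rho(E_S)\le n\rho$, which proves the upper bound for subpopulations.

For the lower bound, apply (F5) to the coordinate vectors under the seminorm $n\|\cdot\|$, after factoring out its kernel. We obtain $S$ with $|S|\ge c\rho^2n$ such that $E_S$ satisfies the hypothesis of Lemma 3.5 with $B=1$ and $\delta_u=c\rho$. Hence $\frac{|S|}{n}\operatorname{Err}(E_S,1)\ge c^2\rho^3/4$. ∎

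### A.4 Proof of Theorem 3.6

**Part 1.** Use the seminorm
$$N(a)=\sum_{i\ge1}2^{-i}\max_{f\in\mathcal K}\big|\operatorname{avg}a_u(f_u)^i\big| .$$
By (F1), $\mathbb EN(\varepsilon)\le\sum_i2^{-i}\cdot2i\,\rho(E)=4\rho(E)$.

Let $\mathcal H$ be the convex hull of the products $\prod_jh_j(x_j)$ with $h_j:\mathcal X_j\to[-1,1]$ continuous. Its span is dense in $C(\mathcal X)$. So the maps $\nu\mapsto\int h\,d\nu$, for $h\in\mathcal H$, separate the points of the compact space of probability measures on $\mathcal X$.

Fix $\alpha>0$. By the Stone–Weierstrass theorem, $M_t$ is uniformly within $\alpha$ of a polynomial in these maps. The set $\mathcal H$ is convex and symmetric and contains $1$. So by polarization, this polynomial is a finite sum $\sum_lc_l(\int h_l\,d\nu)^{i_l}$ with $h_l\in\mathcal H$ and $i_l\ge1$.

For every database, the vector $(\int h_l\,d\nu_u)_u$ lies in $\mathcal K$. Therefore the values $f^t_u$ of the polynomial at $\nu_u$ satisfy the hypothesis of Lemma 3.4 for any $B\ge\sum_l|c_l|2^{i_l}$. This bound does not depend on the database. The error is thus at most $O(B\rho(E))+2\alpha/\eta$, and $\alpha$ is arbitrary.

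**Part 2.** Let $\nu$ be the common law. Finite combinations of indicators of measurable rectangles are dense in $L^1(\nu)$, and each such indicator induces a rule. Approximate each $M_t$ within $\alpha$ by such a combination. Apply Lemma 3.4 conditionally on the database and take expectations. The error is at most $O(B\,\mathbb E\rho(E))+2\alpha/\eta$, where $B$ does not depend on $n$. ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 4.2

**Part 1.** With independent standard Gaussians $g_u$ and $g_{uj}$, define two processes indexed by sign rules:
$$X_\varphi=\sum_ug_u\varphi(\mathbf v(u)),\qquad X'_\varphi=\sqrt k\sum_{u,j}g_{uj}\varphi_j(v_j(u)).$$
Since $(\prod_j\varphi_j-\prod_j\varphi'_j)^2\le k\sum_j(\varphi_j-\varphi'_j)^2$, the increments of $X'$ dominate those of $X$. The maximum of $X'$ can be taken key by key, so
$$\mathbb E\max X'=\sqrt{2k/\pi}\,\sum_j\sum_{v\in V_j}\sqrt{\deg(v)} .$$
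Now apply (F2).

**Part 2.** Choose the values of $\varphi_l$, for $l\ne j$, as independent uniform signs. For $v\in V_j$, put
$$Z_v=\sum_{u:\,v_j(u)=v}a_u\prod_{l\ne j}\varphi_l(v_l(u)),$$
and let $\varphi_j(v)$ be the sign of $Z_v$. Then $n\|a\|\ge\sum_v\mathbb E|Z_v|$. The rows are distinct, so the monomials of $Z_v$ are distinct, and $\mathbb EZ_v^2$ is the sum of the corresponding $a_u^2$. Apply (F3) with $q=k-1$. ∎

### B.2 Proof of Theorem 4.1

**Lower bound.** Fix $j$, and put
$$\delta_u=3^{1-k}\min\{1,B/\sqrt{\deg(v_j(u))}\}.\tag{2}$$
Cauchy–Schwarz within each key of $V_j$, followed by Lemma 4.2, gives $\sum\delta_u|a_u|\le Bn\|a\|$. So $\operatorname{Err}(E,B)\ge\frac14\operatorname{avg}\delta_u$. Now average over $j$. For each $u$, at least one $j$ attains $\deg(u)$, which gives the claimed bound.

**Upper bound.** Let $S=\{u:\deg(u)\ge B^2\}$. Then $n-|S|\le n\Psi$, and also $n^{-1/2}\le\Psi$. Every key occurring in $E_S$ has degree at least $B^2$ in $E$. For each $j$,
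$$\sum_{v\in V_j:\,\deg(v)\ge B^2}\sqrt{\deg(v)}=\sum_{u:\,\deg(v_j(u))\ge B^2}\frac1{\sqrt{\deg(v_j(u))}}\le\frac{n\Psi}B .$$
Degrees can only decrease in $E_S$, so Lemma 4.2 gives $|S|\rho(E_S)\le k^{3/2}n\Psi/B$.

Output $|S|/n$ times the balancing estimator on $E_S$, or $0$ if $S$ is empty. The units outside $S$ contribute at most $2\Psi$ to the error. By Lemma 3.4, the total is at most
$$\tfrac2\eta(k^{3/2}\Psi+\Psi)+2\Psi\le5k^{3/2}\Psi/\eta .\qquad∎$$

### B.3 Proof of Corollary 4.3

For each $j$ we have $\operatorname{avg}1/\deg(v_j(u))=d_j/n$. By Jensen's inequality, $\Psi\le B\sqrt{kd/n}$, which proves sufficiency. For necessity, apply part 3 of Lemma 3.5 to (2) for the largest column. The error is at least $\frac149^{1-k}d/n$, even with restricted propensities. ∎

## C Proofs from Section 5

### C.1 Proof of Lemma 5.2

Pad the queries of each decoder to a list $q=(q_1,\dots,q_k)$, using uniform positions whose answers are ignored. Each $q_j$ then equals any given position with probability at most $(\kappa+1)/\ell$. Let $h_{i,q}(y)\in[-1,1]$ be the expected output of decoder $i$ on list $q$ and answers $y\in\{\pm1\}^k$.

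In every column, the keys are triples in $[\ell]\times\{0,1\}\times\{\pm1\}$. A random row $((q_j,z_j,s_j))_{j}$ of unit $i$ is generated as follows.

1. Draw $q$ from decoder $i$, and draw uniform $z\in\{0,1\}^k$ and $y\in\{\pm1\}^k$.
2. Draw a sign $s_1$ with mean $h_{i,q}(y)\prod_jy_j^{z_j}$, and set $s_2=\dots=s_k=1$.

For a message $b$, define the rule $\varphi^b$ by $\varphi^b_j(x,z,s)=s\,C(b)_x^{\,z}$. The average over $z$ of $\prod_j(y_jC(b)_{q_j})^{z_j}$ is $1$ if $y=C(b)_q$, and $0$ otherwise. Therefore
$$b_i\,\overline{\varphi^b}_i=2^{-k}\,b_i\,\mathbb E_qh_{i,q}(C(b)_q)\ge2\gamma\,2^{-k}.$$
Each key has probability at most $(\kappa+1)/(2\ell)$.

Replace each row distribution by a sufficiently close rational one, which is represented by a bag. We retain $b_i\overline{\varphi^b}_i\ge\gamma2^{-k}$ for all $b$ and $i$, and $\omega(v)\le(\kappa+1)/\ell$ for all $v$. Summing the latter over at most $4\ell$ keys gives the bound on $\Delta(E)$. Taking $b$ to be the sign pattern of $a$ gives the bound on $\|a\|$. ∎

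### C.2 Proof of Lemma 5.3

**Grouping the units.** Put $\bar p(v)=\operatorname{avg}p_u(v)$ and $\pi(v)=\bar p(v)+\frac mn\omega(v)$. In each column, $\bar p$ sums to $1$. Since $\Delta(E)\ge m$, $\pi$ sums to at most $2$.

Give each unit an independent uniform group $G_u\in[m]$, and let
$$q_i(v)=\frac mn\sum_{u:\,G_u=i}p_u(v).$$
Then $\mathbb Eq_i(v)=\bar p(v)$, and
$$\mathbb Eq_i(v)^2\le\bar p(v)^2+\frac m{n^2}\sum_up_u(v)^2\le\bar p(v)\pi(v).$$

Let $c=2k/\alpha$, and call $v$ *heavy for $i$* if $q_i(v)>c\,\pi(v)$. Summing over all $k$ columns,
$$\mathbb E\sum_{v\text{ heavy for }i}q_i(v)\le\sum_v\frac{\mathbb Eq_i(v)^2}{c\,\pi(v)}\le\frac kc=\frac\alpha2 .\tag{3}$$

Define $Q_i(u,\mathbf v)=\frac mnp_u(\mathbf v)$ if $G_u=i$ and $\mathbf v$ contains no key that is heavy for $i$. Otherwise let $Q_i(u,\mathbf v)=0$. The $Q_i$-mass of the rows containing a key $v$ is at most $c\,\pi(v)$. In particular, the total mass of $Q_i$ is at most $2c$.

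**Choosing the codewords.** Let $b\in\{\pm1\}^m$ and $\varepsilon\in\{\pm1\}^n$ be uniform and independent of the groups. The signs $\varepsilon_ub_{G_u}$ are independent and uniform. Without the removal of heavy rows, the left side below would therefore equal $\rho(E)$. By (3),
$$\mathbb E\max_\varphi\frac1m\sum_ib_i\sum_{u,\mathbf v}Q_i(u,\mathbf v)\,\varepsilon_u\varphi(\mathbf v)\ge\rho(E)-\frac\alpha2\ge\frac\alpha2 .$$
Fix $G$ and $\varepsilon$ for which the average over $b$ is at least $\alpha/2$. For each $b$, let $\varphi^b$ be a maximizing sign rule.

The codeword $C(b)$ lists each value $\varphi^b_j(v)$ exactly $\lceil d\pi(v)/2\rceil$ times. Each column contributes at most $2d$ positions, so the length $\ell$ is at most $2kd$.

**Decoding.** Decoder $i$ picks $(u,\mathbf v)$ with probability $Q_i(u,\mathbf v)/(2c)$. It reads a uniformly chosen copy of each of the $k$ keys of $\mathbf v$, and outputs $\varepsilon_u$ times the product of the answers. With the remaining probability it outputs a uniform sign.

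A key $v$ is read with probability at most $\pi(v)/2$. So each position is read with probability at most $1/d\le2k/\ell$. The average correlation between the output and $b_i$ is at least $\alpha/(4c)=\alpha^2/(8k)$. Hence the average success probability is at least $\frac12+\alpha^2/(16k)$. ∎

### C.3 Proof of Lemma 5.4

Since $\lfloor d/(4k)\rfloor\ge d/(8k)$, the positions can be split into at most $16k^2$ blocks, each of size at most $\lfloor d/(4k)\rfloor$. A run of a decoder touches a set of at most $k$ blocks. There are at most $M=(16k^2+1)^k$ such sets.

The average correlation between the output and $b_i$ is at least $2\gamma$. So the runs that touch exactly some fixed set of blocks contribute at least $2\gamma/M$. Keep only these blocks, and let the decoders output a uniform sign on all other runs. The result is a $(k,\kappa,\gamma/M)$-average-case smooth code of length at most $d/4$. Apply Theorem 2.3. ∎

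### C.4 Proof of Theorem 5.1

Suppose first that the ratio tends to infinity for every $\gamma$. Assume that, along a subsequence, there are admissible link relations with $\rho(E)\ge\alpha>0$. Lemmas 5.3 and 5.4 give $L_{k,\gamma'}(d)\ge\lfloor\gamma'\lfloor\Delta\rfloor\rfloor$ for a fixed $\gamma'>0$. The ratio for $\gamma'$ is then bounded along the subsequence, a contradiction. So $\rho(E)\to0$ uniformly, and $W_k\to0$ by Theorem 3.3.

Conversely, suppose that $\Delta\le C(1+L)$ along a subsequence, where $L=L_{k,\gamma}(d)$ and $\gamma,C$ are fixed. By Theorem 2.2 and Lemma 5.4, the number $m=L_{k,\gamma'}(d/4)$ is at least $\lfloor\gamma'L\rfloor$, for a fixed $\gamma'>0$.

If $m\ge1$, apply Theorem 2.2 and Lemma 5.2 to a code attaining $m$. If $m=0$, take a single unit with a single row. In both cases we obtain a link relation with the following properties, for a constant $c>0$ depending only on $k$ and $\gamma$:

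- it has at most $d$ keys per column;
- its sharing ratio is at least $c(1+L)$;
- it satisfies the hypothesis of Lemma 3.5 with $B=1$ and $\delta_u=c$.

Replace every unit by $A=\lceil C/c\rceil$ copies. This multiplies the sharing ratio by $A$, so the ratio is now at least $\Delta$. By part 2 of Lemma 3.5, $W_k(d,\Delta)\ge4^{-A}c$ along the subsequence. ∎

### C.5 Proof of Corollary 5.5

Apply Theorem 5.1 with the following known bounds.

- For every $\gamma$, $L_{1,\gamma}(d)=O(1)$ [18].
- For every $\gamma$, $L_{2,\gamma}(d)=O(\log d)$ [19]. The Hadamard code attains this order for small $\gamma$.
- There are binary 3-query LDCs with $m$ message bits and length $\exp\exp O(\sqrt{\log m\log\log m})$ [10].
- For every $\gamma$, $L_{3,\gamma}(d)\le d^{1/3}(\log d)^{O(1)}$ [6].

For part 4, Theorem 5.1 says that $W_k(d,d^\beta)\not\to0$ exactly when $L_{k,\gamma}(d)\ge c\,d^\beta$ for some $\gamma,c>0$ and infinitely many $d$. ∎

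### C.6 Proof of Theorem 5.6

**Upper bound.** We adapt the idea of Kerenidis and de Wolf [19] of storing a codeword in a state of small entropy. Using one biased two-dimensional factor per key replaces the length of the code by the fan-out.

*Parameters.* Write $\Delta=\Delta(E)$, $q=\lceil k/2\rceil$, and
$$\lambda_v=\tfrac12\max\{\omega(v),1/r\}^{1/q}\in\Big[\frac1{2r},\frac12\Big].$$
If the fan-out is at most $r$, then $\omega(v)\ge1/r$ for all $v$. If $d\le r$, then $d_j/r\le1\le\sum_{V_j}\omega(v)$. In both cases $\sum_{V_j}\max\{\omega(v),1/r\}\le2n/\Delta$, and so $\sum_{V_j}\lambda_v\le r^{1-1/q}n/\Delta$.

The binary entropy satisfies $h(\lambda)\le\lambda\ln(e/\lambda)$. Hence
$$\Lambda:=\sum_vh(\lambda_v)\le k\,r^{1-1/q}\ln(2er)\,\frac n\Delta .\tag{4}$$

*Vectors and matrices.* Take a tensor product of copies of $\mathbb R^2$, one for each key, each with basis $|0\rangle,|1\rangle$. To a sign rule $\varphi$ associate the unit vector
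$$\psi=\bigotimes_j\bigotimes_{v\in V_j}\Big(\sqrt{1-\lambda_v}\,|0\rangle+\varphi_j(v)\sqrt{\lambda_v}\,|1\rangle\Big).$$
For $v\in V_j$ with $j\le q$, let $S_v$ act on factor $v$ as $|1\rangle\langle0|/\sqrt{\lambda_v(1-\lambda_v)}$. For $j>q$, use the transpose. In both cases $\langle\psi,S_v\psi\rangle=\varphi_j(v)$. The squared Euclidean norm $|S_v\psi|^2$ is $1/\lambda_v$ in the first case, and $1/(1-\lambda_v)\le2$ in the second.

Put
$$O_u=\sum_{\mathbf v}p_u(\mathbf v)S_{v_1}\cdots S_{v_k},\qquad A_u=\tfrac12(O_u+O_u^{\mathsf T}).$$
Then $\langle\psi,A_u\psi\rangle=\bar\varphi_u$.

*Second moments.* Expand $|O_u\psi|^2$ as an expectation over independent rows $\mathbf v,\mathbf v'$ drawn from $p_u$. The inner product factors over the columns. A column with $v_j\ne v'_j$ contributes $\pm1$, and a column with $v_j=v_j'$ contributes $|S_{v_j}\psi|^2$. Therefore
$$|O_u\psi|^2\le2^{k-q}\sum_{J\subseteq[q]}\mathbb E\prod_{j\in J}\frac{\mathbb 1[v_j=v'_j]}{\lambda_{v_j}} .$$
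For nonempty $J$ and fixed $\mathbf v$, the probability that $\mathbf v'$ agrees with $\mathbf v$ on $J$ is at most
$$\min_{j\in J}\omega(v_j)\le\prod_{j\in J}\omega(v_j)^{1/q}\le\prod_{j\in J}2\lambda_{v_j}.$$
So $|O_u\psi|^2\le2^{k-q}3^q\le3^k$. The same argument applies to $O_u^{\mathsf T}$, because $k-q\le q$. Hence $\langle\psi,A_u^2\psi\rangle\le3^k$.

*Conclusion.* Let $H$ be the sum over all keys $v$ of the matrix $\operatorname{diag}(\ln(1-\lambda_v),\ln\lambda_v)$ acting on factor $v$. Then $\operatorname{tr}\exp H=1$, and $\langle\psi,H\psi\rangle=-\Lambda$ for every sign rule.

For $\theta>0$, let $Z=H+\sum_u(\theta\varepsilon_uA_u-\frac12\theta^2A_u^2)$. Choose the sign rule that attains $\|\varepsilon\|$. Then
$$\theta n\|\varepsilon\|-\tfrac12\theta^23^kn-\Lambda\le\langle\psi,Z\psi\rangle\le\ln\operatorname{tr}\exp Z .$$
By Jensen's inequality and (F4), the expectation of the right side is at most $0$. Optimizing $\theta$ gives $\rho(E)\le\sqrt{2\cdot3^k\Lambda/n}$. Substituting (4) proves the bound on $\rho(E)$. Theorem 3.3 and the trivial bound $\operatorname{Err}\le2$ give the upper bound on the error for $k=2$.

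**Lower bound for $k=2$.** Put $m=\lfloor\frac14\log_2r\rfloor$ and $h=\lceil\Delta/m\rceil\le r^{1/4}$. Let $\mathcal S$ be a uniform sample space of size at most $8h^2$ carrying four-wise independent signs $\zeta=(\zeta_1,\dots,\zeta_h)$ [4]. Both columns have the key set $\mathbb F_2^m\times\mathcal S\times\{\pm1\}$. Its size is at most $16r^{3/4}\le r$.

The units are the pairs $(i,l)\in[m]\times[h]$. Unit $(i,l)$ has the rows
$$\big((x,\zeta,s),\ (x+\mathbf e_i,\zeta,s\zeta_l)\big)\qquad\text{for all }x,\zeta,s.$$
These rows form a perfect matching. So the fan-out is at most $r$, and $\Delta(E)=mh\ge\Delta$.

Given $a$, let $b_i(\zeta)\in\{\pm1\}$ be the sign of $\sum_la_{il}\zeta_l$. In both columns use the factor $(x,\zeta,s)\mapsto s\prod_ib_i(\zeta)^{x_i}$. On the displayed row, the resulting rule equals $\zeta_lb_i(\zeta)$. By (F3) and Cauchy–Schwarz,
$$n\|a\|\ge\sum_i\mathbb E_\zeta\Big|\sum_la_{il}\zeta_l\Big|\ge\frac1{3\sqrt h}\sum_{i,l}|a_{il}| .$$
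Lemma 3.5 gives $\operatorname{Err}(E,1)\ge1/(12\sqrt h)$, which has the claimed order. ∎

## D Proofs from Section 6

### D.1 Proof of Theorem 6.1

Each seminorm below can be evaluated to any accuracy by a semidefinite program of polynomial size. It can therefore be minimized over a box to additive error $1/n$ in polynomial time [13]. This adds $O(B/n)$ to the bound of Lemma 3.4, which does not affect the stated orders.

**Part 1.** For $k=1$, we have $n\|a\|=\sum_v|\sum_ua_up_u(v)|$. For $k=2$, replace the signs $\varphi_1(v),\varphi_2(v')$ in the definition of $\|a\|$ by unit vectors, and their product by the inner product. Call the resulting seminorm $N_G$. Grothendieck's inequality gives $\|a\|\le N_G(a)\le2\|a\|$ [5]. Use $N_G$ in Lemma 3.4.

**Part 2.** If $\theta>1$, output $0$. Otherwise $d\le n$ and $D=O(n^2)$. The construction follows methods for refuting semirandom XOR formulas [2], with the diagonal reweighting of [16].

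*Reduction to three keys.* Let $j$ be the first index with $d_1\cdots d_j\ge\sqrt D$. Let $x_u$ be the key of $u$ in column $j$. Let $y_u$ and $z_u$ be its tuples of keys in the earlier and later columns. Then $y$ and $z$ each range over at most $\sqrt D$ values, and the pair $(y,z)$ ranges over $Q=D/d_j$ values. Every sign rule has the form $\alpha(x)\beta(y)\chi(z)$.

Put $s=\lceil\theta^{-1/2}\rceil$, and split the units into three sets.

- $U_1$ contains the units whose pair $(x,y)$ occurs at least $s$ times.
- $U_2$ contains the remaining units whose pair $(x,z)$ occurs at least $s$ times.
- $U_3$ contains the rest.

*Frequent pairs.* Regard $U_1$ as a foreign-key join with the two keys $(x,y)$ and $z$. These have at most $n/s$ and $\sqrt D$ values. Let $N_1$ be $|U_1|/n$ times its seminorm $N_G$. By Lemma 4.2 and Cauchy–Schwarz,
$$\mathbb EN_1(\varepsilon)=O(s^{-1/2}+\theta^{1/2})=O(\theta^{1/4}).$$
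Define $N_2$ on $U_2$ in the same way.

*The remaining units.* For each $x$, the units of $U_3$ with key $x$ form a bipartite multigraph on the values of $y$ and $z$. Its maximum degree is less than $s$. By König's theorem, it splits into at most $s$ matchings. Cut these matchings into *packets* of size at most $h=\lceil n/d_j\rceil\le2n/d_j$. This can be done with $L\le sd_j+n/h\le2sd_j$ packets in total.

Let $\mathcal M$ be the set of positive semidefinite $Q\times Q$ matrices $M$ with unit diagonal and $M[yz,y'z']=M[yz',y'z]$. Define
$$N_3(a)=\frac{\sqrt L}{n}\max_{M\in\mathcal M}\Big(\sum_P\sum_{u,u'\in P}a_ua_{u'}M[y_uz_u,\,y_{u'}z_{u'}]\Big)^{1/2},$$
where $P$ ranges over the packets. This is a seminorm, as a maximum of square roots of positive semidefinite quadratic forms.

For a sign rule, $(\beta\otimes\chi)(\beta\otimes\chi)^{\mathsf T}$ lies in $\mathcal M$, and $\alpha$ is constant on each packet. By Cauchy–Schwarz over the packets, $\frac1n|\sum_{U_3}a_u\varphi(\mathbf v(u))|\le N_3(a)$. Hence $N=N_1+N_2+N_3$ dominates $\|\cdot\|$.

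*Bounding $N_3(\varepsilon)$.* The terms with $u=u'$ sum to at most $n$. By the symmetry of $M$, the other terms sum to $\langle M,\sum_PH_P\rangle$. Here $H_P$ has the entry $\varepsilon_u\varepsilon_{u'}$ in position $[y_uz_{u'},\,y_{u'}z_u]$, for distinct $u,u'\in P$.

A packet is a matching, so $H_P$ is symmetric with at most one nonzero entry per row. Thus $H_P^2$ is a deterministic diagonal $0/1$ matrix with trace at most $h|P|$. Put
$$\lambda=nh/Q,\qquad\Gamma=\lambda I+\sum_PH_P^2,\qquad G_P=\Gamma^{-1/2}H_P\Gamma^{-1/2}.$$
Then $\operatorname{tr}\Gamma\le2nh$. For every $M\in\mathcal M$,
$$\Big\langle M,\sum_PH_P\Big\rangle\le\operatorname{tr}(\Gamma)\,\Big\|\sum_PG_P\Big\|_{op}.$$

The matrices $G_P$ are independent and centered. Since $\Gamma^{-1}\preceq I/\lambda$, we always have $\sum_PG_P^2\preceq I/\lambda$. Symmetrization and (F4) give $\mathbb E\|\sum_PG_P\|_{op}\le2\sqrt{2\ln(2Q)/\lambda}$. Therefore
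$$\mathbb EN_3(\varepsilon)^2\le\frac{2sd_j}{n^2}\Big(n+4\sqrt{2nhQ\ln(2Q)}\Big)\le\frac{2sd_j+16s\sqrt{D\ln(2D)}}{n}\le16s\theta .$$
So $\mathbb EN(\varepsilon)=O(\theta^{1/4})$. Since $n^{-1/2}\le\theta^{1/2}$, Lemma 3.4 completes the proof. ∎

### D.2 Proof of Theorem 6.2

The first claim follows from Theorem 4.1 and the bound $\Psi\le\sqrt{kd/n}$.

Given a noisy XOR instance, make each tuple the row of a unit. The rows are distinct with probability $1-o(1)$, because $n^2=o(d^k)$. Let $Y_u$ be the label. Draw $T_u=1$ with probability $\frac34$ if $Y_u=1$, and with probability $\frac14$ otherwise.

Condition on the tuples and, in the planted case, on the secret. The pairs $(T_u,Y_u)$ are then independent. They have the law of the data in the model where $Y_u(t)$ is drawn, independently of $T_u$, from the conditional law of $Y_u$ given $T_u=t$.

In the null case, $e_u=\frac12$, $\mu^1_u=\frac12$ and $\mu^0_u=-\frac12$, so $\tau=1$. In the planted case, let $\sigma_u$ be the noiseless label, which is the value of a rule. Bayes' formula gives
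$$e_u=\tfrac12+\tfrac18\sigma_u,\qquad\mu^1_u=\tfrac25(\sigma_u+1),\qquad\mu^0_u=\tfrac25(\sigma_u-1),$$
so $\tau=\frac45$. Both models satisfy (A1)–(A3) with $B=1$.

By Markov's inequality, an estimator with expected error at most $\frac1{50}$ errs by less than $\frac1{10}$ with probability at least $\frac45$. Comparing its output with $\frac9{10}$ identifies each case with probability at least $\frac45-o(1)$. This contradicts the hypothesis. ∎

## E Additional Related Work

**Causal inference in databases.** Salimi et al. [28] extend the program of [27] to relational causal models and summarize linked covariates by chosen embeddings. Ejaz and Bareinboim [11] study structural causal models for relational domains. Relational blocking [25] conditions on a shared entity, which corresponds to one key. Kumar et al. [20] use the ratio of table sizes to decide whether a join can be skipped for prediction. Corollary 4.3 shows that this ratio is the exact criterion for causal estimation on foreign-key joins with distinct rows. Theorem 5.1 shows how the criterion changes under aggregation.

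**Latent confounders.** Zeng et al. [33] study adjustment for a single discrete covariate with many values. For two keys, Abadie et al. [1] treat complete panels with factor structure, and Hoshino and Yanagi [15] treat dyadic data through graphon estimation. Athey and Imbens [7] prove nonparametric identification in complete panels with smooth outcome functions. They allow autocorrelated errors, which (A1) excludes. Under (A1), Theorem 3.6 and Lemma 4.2 need neither smoothness nor a complete panel. They also allow any number of keys, and links that depend on the hidden attributes.

**Balancing and matrix completion.** Minimizing the worst imbalance over a function class is an established method [14, 17]. The closest use of it to ours is by Wang et al. [32], who balance the observed entries of a matrix against the full matrix without a model for the observation probabilities. For two keys and fan-out one, $\mathcal K$ is a max-norm ball up to Grothendieck's constant, and the bound $\rho=O(\sqrt{d/n})$ is known from [29]. The link between tensor prediction and XOR refutation that underlies Section 6 is due to Barak and Moitra [8].

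**Locally decodable codes.** Briët, Dvir and Gopi [9] characterize LDCs by the slow convergence of sample means of smooth functions. Theorem 5.1 uses their average-case lemma and adapts their constructions. It differs in bounding the error of *every* estimator, and in assuming only that keys are shared on average. With $r=d$, the exponent in Theorem 5.6 is that of [19]. Any improvement in the length of binary constant-query codes, a subject of continuing work [34], transfers through Theorem 5.1.
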